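# Termination of ℓ₁ Fuzzy c-Means: A Bound Linear in the Spread, and the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of iterations of the ℓ₁ fuzzy c-means algorithm is studied for $n$ points, dimension $p$, $c$ clusters, stopping tolerance $\epsilon$, and a fixed fuzzifier $m>1$. The known upper bound is $n^{pc}+1$. It is proved that, for all data and all initial grades, the number is at most a polynomial in $n,p,c,1/\epsilon$ times the spread of the data. For integer data, a bound polynomial in $n,p,c$ and the range of the integers holds independently of $\epsilon$. For two clusters, a bound polynomial in $n,p,1/\epsilon$ holds independently of the spread. Finally, for $p\ge14$, sufficiently large $n$, and sufficiently small $\epsilon$, examples requiring $n^{\Omega(pc)}$ iterations are constructed.

## 1 Introduction

Fuzzy c-means (Bezdek, 1981) was carried over to the ℓ₁ space by Jajuga (1991) and by Bobrowski and Bezdek (1991). Miyamoto and Agusta (1995) computed the centers exactly as weighted medians, and proved that the resulting algorithm stops within $n^{pc}+1$ iterations. Their proof counts the possible centers, and it leaves open whether a substantial part of them can be visited.

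Later studies treat other Minkowski distances (Hathaway, Bezdek, and Hu, 2000), or prove convergence and monotonicity for related ℓ₁ methods (Sabo, 2014; Asamov and Ben-Israel, 2015). Neither a polynomial upper bound nor a superpolynomial lower bound appears to be known for the algorithm of Miyamoto and Agusta.

More is known about crisp Euclidean c-means. Har-Peled and Sadri (2005) obtained polynomial bounds in special cases, in terms of the size of an integer grid or of the *spread*, the ratio of the largest to the smallest positive distance between data points. In general, however, the crisp algorithm takes superpolynomially many iterations even when the spread is small (Arthur and Vassilvitskii, 2006; Vattani, 2011). Its expected running time on perturbed data is polynomial (Arthur, Manthey, and Röglin, 2011). Rates for the decrease of its objective function are also known (Pokojovy, Jobe, and Lacoste-Julien, 2026).

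This paper shows that ℓ₁ fuzzy c-means has a bound linear in the spread and polynomial in $n,p,c,1/\epsilon$, for each fixed $m$. We start, as Har-Peled and Sadri do, from the decrease of the objective function in one iteration. This is not sufficient: when several centers are very near a data point, its grades may change greatly while the objective function hardly decreases. A second potential function is introduced to count such iterations. Separate arguments remove $\epsilon$ from the bound for integer data, and remove the spread when $c=2$.

Examples are then given to show that a bound depending on $n,p,c$ alone must have an exponent of order $pc$.

## 2 Grades and centers in the ℓ₁ fuzzy c-means

Let $x_1,\dots,x_n\in\mathbf R^p$ be data points, possibly repeated but not all equal. Let $c\ge2$, $m>1$, and $0<\epsilon\le1$, and put
$$q=\frac1{m-1},\qquad r=\max(2,m).$$
With $\|\cdot\|$ denoting the ℓ₁ norm, the objective function is
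$$J(U,v)=\sum_{i=1}^c\sum_{k=1}^n u_{ik}^m\|x_k-v_i\|,$$
where each column of $U$ is a probability vector.

For $d\in[0,\infty)^c$, let $H(d)$ be the minimum of $\sum_i u_i^md_i$ over probability vectors $u$. If every $d_i$ is positive, the unique minimizer and the minimum are
$$u_i(d)=\frac{d_i^{-q}}{\sum_l d_l^{-q}},\qquad H(d)=\Big(\sum_l d_l^{-q}\Big)^{-1/q}.$$
Otherwise $H(d)=0$, and $u(d)$ is defined to be the unit vector of the least index $l$ with $d_l=0$.

**Algorithm ℓ₁ FCM** (Miyamoto and Agusta, 1995)

(a) Take any $U^{(0)}$ and put $s=0$.

(b) For all $i,j$, choose $v^{(s)}_{ij}\in\{x_{1j},\dots,x_{nj}\}$ minimizing
$$F_{ij}(w)=\sum_k(u^{(s)}_{ik})^m|x_{kj}-w|$$
over $\mathbf R$. The previous value is kept if it is still a minimizer.

(c) Put $d^s_{ik}=\|x_k-v_i^{(s)}\|$ and $d^s_k=(d^s_{1k},\dots,d^s_{ck})$. Let column $k$ of $U^{(s+1)}$ be $u(d_k^s)$.

(d) Stop if $\max_{i,k}|u^{(s+1)}_{ik}-u^{(s)}_{ik}|<\epsilon$. Otherwise increase $s$ and return to (b).

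The upper bounds below apply to the other usual matrix norms in (d) after replacing $\epsilon$ by $\epsilon/(nc)$.

Let $T$ be the number of iterations. The theorem of Miyamoto and Agusta states that $T\le|Z|^c+1\le n^{pc}+1$, where $Z=\prod_j\{x_{1j},\dots,x_{nj}\}$. We call $s=1,\dots,T-2$ the *inner* iterations. In each of them some grade changes by at least $\epsilon$.

Let $D$ and $\delta$ be the largest and the smallest positive distance between data points, and let $\Delta=D/\delta$ be the spread. We use the reduced objective function $R(v)=\min_UJ(U,v)$ (cf. Selim and Kamel, 1992) and the quantities
$$B^s_k=\sum_i(u^{(s)}_{ik})^md^s_{ik}-H(d^s_k)\ge0,\qquad B^s=\sum_kB_k^s .$$
Three properties are needed.

**(A)** For every $i$ we have $u_i(d)^{m-1}d_i=H(d)$. Since $c^{1-m}\le\sum_iu_i^m\le1$ for probability vectors, the definition of $H$ also gives
$$c^{1-m}\min_id_i\le H(d)\le\min\big(\min_id_i,\ c^{1-m}\max_id_i\big),\qquad |H(d)-H(d')|\le\max_i|d_i-d_i'|.$$

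**(B)** For $s\ge1$,
$$R(v^{(s-1)})=J(U^{(s)},v^{(s-1)})\ge J(U^{(s)},v^{(s)})=R(v^{(s)})+B^s .$$
In an inner iteration $v^{(s)}\ne v^{(s-1)}$, so the rule in (b) makes the inequality strict. Summation gives
$$\sum_{s\ge1}B^s\le R(v^{(0)})\le J(U^{(0)},(x_1,\dots,x_1))\le nD.$$

**(C)** A *gap* $e$ is an interval between consecutive distinct data values of one coordinate, and $|e|$ is its length. There are at most $E=np$ gaps. The distance between two points of $Z$ is the total length of the gaps separating them. If positive, it therefore lies in $[|e|,E|e|]$ for some $e$.

## 3 Termination of the ℓ₁ fuzzy c-means algorithm

In this section the constants in $\mathcal O(\cdot)$ depend only on $m$.

**Theorem 1.** *The following bounds hold for every $U^{(0)}$.*

*(i) For arbitrary data,*
$$T=\mathcal O\big(\Delta\,(npc/\epsilon)^{7mr}\big).$$

*(ii) For data in $\{0,1,\dots,M\}^p$, independently of $\epsilon$,*
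$$T=\mathcal O\big(nc^4(pM)^{3+\max(1,q)}\big).$$

*(iii) For arbitrary data and $c=2$,*
$$T=\mathcal O\big(n^3p\log(np)\,\epsilon^{-r}\big).$$

Three lemmas precede the proof. Put $\kappa=\min(1,m(m-1)/2)$.

**Lemma 1.** $B^s_k\ge\kappa\sum_id^s_{ik}\,|u^{(s+1)}_{ik}-u^{(s)}_{ik}|^r$.

To see this, let
$$g(a,b)=a^m-b^m-mb^{m-1}(a-b)=m(m-1)\int_b^at^{m-2}(a-t)\,dt .$$
By (A), and since both columns sum to one, $B_k^s=\sum_id^s_{ik}\,g(u^{(s)}_{ik},u^{(s+1)}_{ik})$. For $m\le2$ use $t^{m-2}\ge1$ in the integral, and for $m\ge2$ use $t\ge t-\min(a,b)$. In both cases $g(a,b)\ge\kappa|a-b|^r$ on $[0,1]^2$. ∎

Lemma 1 says little when $d^s_{ik}$ is very small, so we construct a second potential. Let $s\ge1$, so that equal data points have equal grades, and let $\mu_k$ be the multiplicity of $x_k$. For a gap $e$ and $0<a<1$, put
$$\theta^s_{ike}=\frac1{\mu_k}\sum_{l:\,x_l\ne x_k}\pm(u^{(s)}_{il})^m,\qquad f^s_{ik}(a)=\sum_{e:\ a^m<\theta^s_{ike}}|e| ,$$
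where the sign is $+$ exactly when $e$ separates $x_l$ from $x_k$. Up to ties, $f^s_{ik}(a)$ is the distance that center $i$ would have from $x_k$ if the grade of $x_k$ were $a$.

If $e$ is a gap of coordinate $j$, the slope of $F_{ij}$ along $e$, in the direction away from $x_k$, is $\mu_k((u^{(s)}_{ik})^m-\theta^s_{ike})$. By convexity, it is nonpositive if $e$ separates $v_i^{(s)}$ from $x_k$, and nonnegative otherwise. Hence
$$f^s_{ik}(a)\ge d^s_{ik}\quad(a<u^{(s)}_{ik}),\qquad f^s_{ik}(a)\le d^s_{ik}\quad(a\ge u^{(s)}_{ik}).\tag{1}$$

Define the *price*
$$P^s_{ik}(a)=\begin{cases}a^{m-1}f^s_{ik}(a)&\text{if }f^s_{ik}(a)>0,\\ i-c-1&\text{otherwise.}\end{cases}$$
The second case expresses the preference for the least index. For a number $h_0>0$ to be chosen later, let
$$G=(0,h_0]\cap\bigcup_e\big[(2c)^{1-m}|e|,\ 2^{m-1}E|e|\big],\qquad \chi(h)=\min(h,0)-q\int_{G\cap(h,\infty)}\frac{dt}t .$$
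The function $\chi$ is nondecreasing and vanishes for $h\ge h_0$. For $h\ge-c$ it satisfies
$$-\Lambda\le\chi(h)\le0,\qquad\text{where }\Lambda=c+E(\log4c+q\log E).$$
Notice that $\Lambda$ depends neither on $h_0$ nor on the lengths of the gaps. Finally, let
$$\Phi(s,t)=\sum_k\sum_i\int_0^{u^{(t)}_{ik}}\chi(P^s_{ik}(a))\,da\ \in[-n\Lambda,0],$$
where $k$ runs over one copy of each data point. The form of $\Phi$, a sum of integrals of prices, is familiar from traffic equilibria (Beckmann, McGuire, and Winsten, 1956).

**Lemma 2.** *If some grade of $x_k$ changes by at least $\epsilon$ in iteration $s\ge1$, and $H(d^s_k)\le2^{1-m}h_0$, then*
$$\Phi(s,s+1)\le\Phi(s,s)-\epsilon^2/4 .$$

For the proof, take any data point. Write $u,u'$ for its old and new columns, and omit the indices $s,k$. For every real $h$, its contribution to $\Phi(s,s+1)-\Phi(s,s)$ equals
$$\sum_i\int_{u_i}^{u_i'}\big(\chi(P_i(a))-\chi(h)\big)\,da.\tag{2}$$
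We show that (2) is always nonpositive, and is at most $-\epsilon^2/4$ for the point in the hypothesis.

Suppose first that $H=H(d)>0$, and take $h=H$. By (1) and (A),
$$P_i(a)\le H(a/u_i')^{m-1}\le H(1+|a-u_i'|)^{1-m}\qquad(u_i<a<u_i'),$$
$$P_i(a)\ge H(a/u_i')^{m-1}\ge H(1+|a-u_i'|)^{m-1}\qquad(u_i'<a<u_i).$$
Thus every term of (2) is nonpositive. If also $H\le2^{1-m}h_0$, then $[2^{1-m}H,2^{m-1}H]\subset G$ by (A) and (C). Term $i$ is then at most
$$-\int_0^{|u_i-u_i'|}\log(1+b)\,db\le-\tfrac14|u_i-u_i'|^2 .$$

Suppose next that $H=0$. Let $l$ be the least index with $d_l=0$, and take $h=l-c-1$. Term $l$ vanishes by (1). For $i\ne l$, either $d_i>0$ or $i>l$. In both cases $P_i(a)\ge h+1$ for $a<u_i$, and hence $\chi(P_i(a))\ge\chi(h)+1$. So (2) is at most $-(1-u_l)=-\max_i|u_i-u_i'|$. ∎

**Lemma 3.** *For $s\ge1$, let $\xi$ be the largest value of $|u^{(s+1)}_{ik}-u^{(s)}_{ik}|$ over the pairs with $d^s_{ik}\ge\delta/2$. Then*
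$$\Phi(s+1,s+1)\le\Phi(s,s+1)+nc\Lambda\Big((2h_0/\delta)^q+E(mn\xi)^{1/m}\Big).$$

It suffices to show, for each $(i,k)$, that the expression in large parentheses bounds the measure of the set of $a\in(0,u^{(s+1)}_{ik})$ with $\chi(P^{s+1}_{ik}(a))>\chi(P^s_{ik}(a))$.

If $d^s_{ik}\ge\delta/2$, then (1) gives $P^s_{ik}(a)\ge h_0$ for $(2h_0/\delta)^q\le a<u^{(s)}_{ik}$. There $\chi$ already has its maximum value. The measure is thus at most $(2h_0/\delta)^q+\xi$, which is sufficient since $\xi\le1$.

If $d^s_{ik}<\delta/2$, then $d^s_{il}>\delta/2$ whenever $x_l\ne x_k$. Hence $|\theta^{s+1}_{ike}-\theta^s_{ike}|\le mn\xi$ for every $e$. The two prices can differ only when $a^m$ lies between these two thresholds for some $e$. Each gap accounts for a set of measure at most $(mn\xi)^{1/m}$. ∎

**(Proof of Theorem 1)**

*(i)* Choose
$$\beta=\frac{\epsilon^2}{16nc\Lambda},\qquad h_0=\frac\delta2\beta^{m-1},\qquad \xi_0=\frac{(\beta/E)^m}{mn}.$$
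Since $E\ge2$, $\beta\le\epsilon$, and $mr\ge m-1+r$, we have $\xi_0^r\le(\beta/2)^{m-1}\epsilon^r$.

Call an inner iteration *costly* if $B^s\ge\kappa\xi_0^r\delta/2$. By (B), at most $2n\Delta/(\kappa\xi_0^r)$ iterations are costly.

Consider any other inner iteration. Lemma 1 gives $\xi<\xi_0$. For a grade $u_{ik}$ that changes by at least $\epsilon$, it also gives
$$H(d^s_k)\le d^s_{ik}<\frac\delta2\,\xi_0^r\epsilon^{-r}\le2^{1-m}h_0 .$$
Lemmas 2 and 3 now yield
$$\Phi(s+1,s+1)\le\Phi(s,s)-\epsilon^2/4+2nc\Lambda\beta=\Phi(s,s)-\epsilon^2/8 .$$
At most $8n\Lambda/\epsilon^2$ such iterations can be consecutive. Therefore
$$T\le2+\Big(\frac{2n\Delta}{\kappa\xi_0^r}+1\Big)\Big(\frac{8n\Lambda}{\epsilon^2}+1\Big).$$
Put $Y=npc/\epsilon$. We have $\Lambda=\mathcal O((npc)^2)$, $1/\beta=\mathcal O(Y^3)$, and $1/\xi_0=\mathcal O(Y^{4m+1})$. Thus $T=\mathcal O(\Delta Y^{(4m+1)r+4})$, and $(4m+1)r+4\le7mr$.

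*(ii)* All distances $d^s_{ik}$ are integers not exceeding $\bar M=pM$. We first prove that, for $s\ge1$,
$$B^s_k>0\quad\Longrightarrow\quad B^s_k\ge\frac{1-2^{1-m}}{6c^{m+1}\bar M^{2+\max(1,q)}}.\tag{3}$$
Assume $B^s_k>0$, and write $d=d_k^{s-1}$, $d'=d^s_k$, $u=u(d)$.

Suppose that every $d_i$ is positive, and put $t_i=d_i'/d_i$. Then $\sum_iu_i^md_i'=H(d)\sum_iu_it_i$. The ratio $H(d')/H(d)$ is the power mean of order $-q$ of the $t_i$ with weights $u_i$, so it is at most $(\sum_iu_i\sqrt{t_i})^2$. As in the refinement of the arithmetic-geometric mean inequality by Aldaz (2009), we obtain
$$B^s_k\ge H(d)\sum_{i<l}u_iu_l(\sqrt{t_i}-\sqrt{t_l})^2 .$$
Choose $l$ with $d_l$ least, so that $u_l\ge1/c$. Some $t_i$ differs from $t_l$, since otherwise $B^s_k=0$. The integers $d_i'd_l$ and $d_l'd_i$ are then distinct, and hence
$$(\sqrt{t_i}-\sqrt{t_l})^2=\frac{\big(\sqrt{d_i'd_l}-\sqrt{d_l'd_i}\big)^2}{d_id_l}\ge\frac1{(4d_i'd_l+2)d_id_l}\ge\frac1{6\bar Md_id_l^2}.$$
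Using $H(d)=u_l^{m-1}d_l$ and $u_i=u_l(d_l/d_i)^q$, we get $B^s_k\ge d_l^{q-1}/(6c^{m+1}\bar Md_i^{q+1})$. This implies (3).

If some $d_i$ vanishes, then $u$ is the unit vector of an index $l$, and $B^s_k=d_l'-H(d')$. Hence $d_l'\ge1$. With $t=(d_l'/\bar M)^q\le1$, we have $H(d')\le d_l'(1+t)^{1-m}$. By concavity in $t$,
$$B^s_k\ge1-(1+t)^{1-m}\ge(1-2^{1-m})\bar M^{-q},$$
and (3) again follows.

By (A), $R(v^{(0)})\le nc^{1-m}\bar M$. So (B) and (3) allow only $\mathcal O(nc^2\bar M^{3+\max(1,q)})$ inner iterations with $B^s>0$.

Now consider a run of consecutive inner iterations with $B^s=0$. By Lemma 1, $u_{ik}$ can change only when $d^s_{ik}=0$. A column that changes therefore becomes the unit vector of a center $l$ located at $x_k$. In the next iteration of the run, that center is still at $x_k$, for otherwise $u_{lk}$ would fall below one. So the column remains a unit vector, and its index can only decrease.

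Consequently each column changes at most $c$ times in the run. Every point whose column changes is occupied by a center at the end of the run, so there are at most $c$ distinct such points. The run has length at most $c^2$, and (ii) follows.

*(iii)* In each inner iteration choose $k$ whose two grades change by at least $\epsilon$, and put $\sigma=d^s_{1k}+d^s_{2k}$. Lemma 1 gives $B^s\ge\kappa\epsilon^r\sigma$. If $\sigma=0$, then $v^{(s)}=(x_k,x_k)$. This happens at most $n$ times, since $R$ decreases strictly.

By (C), all positive values of $\sigma$ are covered by at most $E\lceil\log_2 2E\rceil$ intervals of the form $[a,2a]$. Fix $k$ and one such interval. In the corresponding iterations, (A) gives
$$|R(v^{(s)})-R(x_k,x_k)|\le2na.$$
From one of these iterations to the next, $R$ decreases by at least $\kappa\epsilon^ra$. There are thus at most $1+4n/(\kappa\epsilon^r)$ of them. Summing over $k$ and the intervals proves (iii). ∎

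Since (i) is linear in the spread, it also bounds the expectation for perturbed data.

**Corollary.** *Let the $x_{kj}$ be independent, with densities on $[0,1]$ bounded by $\phi$. Then the expectation of $T$ is $\mathcal O(\phi\,(npc/\epsilon)^{7mr+3})$, even if $U^{(0)}$ depends on the data.*

Indeed, $T\le K/\delta$ with $K=\mathcal O(pY^{7mr})$. The first coordinates alone give $\Pr(\delta\le a)\le n^2\phi a$. Hence $\Pr(T\ge t)\le n^2\phi K/t$, and we sum over $1\le t\le n^{pc}+1$. ∎

## 4 Examples with many iterations

We now show that the spread and the tolerance cannot both be removed from Theorem 1(i). Auxiliary letters of Section 3 are reused with new meanings.

**Theorem 2.** *Let $m>1$, $c\ge2$, $p\ge14$, and $n\ge3000pc^2$. Put*
$$N=\Big\lfloor\frac n{30pc}\Big\rfloor,\qquad C=\max\Big(1,\Big\lfloor\frac{c-1}2\Big\rfloor\Big),\qquad h=\Big\lfloor\frac{p-6}8\Big\rfloor .$$
*There are $n$ points of $\mathbf R^p$, with repetitions, and initial grades such that, for all sufficiently small $\epsilon$,*
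$$T\ge N^{Ch}\ge N^{pc/84}.$$
*All minimizers in (b) and (c) are unique during the first $N^{Ch}$ iterations.*

We construct a slow discrete system and then embed it in the linearization of the algorithm. An *orbit* of length $K$ of a square matrix $A$ is a sequence $X^0,\dots,X^K$ such that $X^{t+1}\ne X^t$ and
$$X_j^{t+1}=f_j\big((AX^t)_j\big)\qquad(0\le t<K)$$
for some nondecreasing functions $f_j$.

Recursive counters with exponentially long transients are known for binary symmetric networks (Goles and Olivos, 1981; Goles and Martínez, 1989), and for crisp c-means (Vattani, 2011). We use the same recursive idea, but need a factor $N$ at each level with couplings independent of $N$. Put
$$G_0=I+\frac1{20}\begin{pmatrix}0&1&1&0\\1&0&1&4\\1&1&0&4\\0&4&4&0\end{pmatrix},\qquad G_1=\frac1{20}\begin{pmatrix}0\\1\\-1\\0\end{pmatrix}\begin{pmatrix}1&0&0&-1\end{pmatrix}.$$
A *chain* with $\ell$ levels is a symmetric block tridiagonal matrix with $\ell$ diagonal blocks $G_0$ and superdiagonal blocks $\lambda_1G_1,\dots,\lambda_{\ell-1}G_1$, where $0<\lambda_j\le1$.

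**Lemma 4.** *For an integer $N\ge200$, every chain $A$ with $\ell$ levels has an orbit of length at least $N^\ell$ in which each coordinate takes at most $7N$ values.*

For the proof, put $\rho=12N+5$, $\gamma=(\rho-6)/15$, and $b=(1,0,0,-1,0,\dots,0)$. Notice that $\gamma>34+\rho/20$. By induction on $\ell$, we construct odd nondecreasing functions $f_j$ and a state $X^*$ such that the maps
$$\Psi_k(X)=\big(f_j((AX+k\gamma b)_j)\big)_j,\qquad k=\pm1,\pm3,$$
have the following properties.

1. $\Psi_1(X^*)=\Psi_3(X^*)=X^*$, and $b\cdot X^*=33$.
2. The sequence $X^0=-X^*$, $X^1=\Psi_1(X^0)$, $X^{t+1}=\Psi_3(X^t)$ for $t\ge1$, first reaches $X^*$ at a time $K>N^\ell$. Moreover $b\cdot X^t=35$ for $1\le t<K$.
3. Each coordinate takes at most $7N$ values on the states $\pm X^t$.

Then $X^1,\dots,X^K$ is the required orbit, since the constants $3\gamma b_j$ can be absorbed in the $f_j$. By oddness, the same properties hold with all signs reversed.

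*The functions.* Denote the first four coordinates by $(\alpha,y,z,\beta)$. If $\ell>1$, write the others as $\tau X'$, where $\tau=\lambda_1/(20\gamma)$. Give them the functions $\tau f_j'(\cdot/\tau)$, where primes refer to the chain of the remaining levels. Then $X'$ is updated by $\Psi'_{y-z}$. Put
$$\nu=\lambda_1\tau<1/100,\qquad e=y-z-\nu\,b'\cdot X',\qquad e_0=3-34\nu .$$
If $\ell=1$, put $e=y-z$ and $e_0=5/2$, and disregard all conditions on $X'$ below. The arguments of the first four functions are
$$\alpha+\frac{y+z}{20}+k\gamma,\qquad\frac{21y+\alpha+4\beta-e}{20},\qquad\frac{21z+\alpha+4\beta+e}{20},\qquad\beta+\frac{y+z}5-k\gamma .$$

Take $f_\alpha=34\operatorname{sign}$ and $f_\beta=\operatorname{sign}$. The *stations* of $y$ are the numbers in $3+6\mathbf Z$, and those of $z$ are the numbers in $6\mathbf Z$. Let $w=(30+e_0)/21$. For each station $a$ of the variable concerned, its function maps $21t/20$ to
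$$\begin{cases}a&(|t-a|\le w),\\ a+2&(a+w<t<a+3),\\ a+3&(t=a+3),\\ a+4&(a+3<t<a+6-w).\end{cases}$$
The results are then clipped to $|y|\le6N+3$ and $|z|\le6N+2$. These functions are odd and nondecreasing. Let
$$X^*=(34,\ 6N+3,\ 6N+2,\ 1,\ \tau X'^*).$$
Property 1 follows by substitution. Similarly, the first step from $-X^*$ changes only $\alpha$, which becomes $34$ and then remains so.

*The motion.* When $k=3$ and $\beta=-1$, the argument of $f_\beta$ is $(y+z-\rho+1)/5$. Since $y+z$ will always be odd, $\beta$ stays at $-1$ until $y+z=\rho$. During this time $\alpha+4\beta=30$. As long as $|e|\le3$, the definitions give the following rules, subject to clipping.

- A variable $y$ or $z$ that is not at a station increases by 2.
- At a station, $y$ increases by 2 if $e<-e_0$, and otherwise stays.
- At a station, $z$ increases by 2 if $e>e_0$, and otherwise stays.

In the states below with $|y-z|=1$, we have $|e|<2<e_0$, so the variable at a station stays.

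First $z$ moves to the station $-6N$. Now $y-z=-3$ and $X'=-X'^*$, so $e=-3+33\nu<-e_0$. Hence $y$ moves to its next station, while $y-z$ takes the values $-1,1,3$. The lower levels remain at $-X'^*$ until they receive the input 1. They are therefore at $X'^1$ when $y$ arrives.

From then on $e=3-35\nu\in(0,e_0)$, and both variables wait until $X'=X'^*$. At that time $e=3-33\nu>e_0$. Now $z$ moves to its next station, and the lower levels return to $-X'^*$ in the same way. This cycle repeats, with $|e|\le3$ throughout.

After $2N+1$ arrivals of $y$ and the last wait, $z$ moves from $6N$ to $6N+2$. In the next step $\beta$ becomes 1, and $X^*$ is reached. Thus $K\ge(2N+1)K'$, where $K'=1$ if $\ell=1$. Properties 2 and 3 follow. ∎

We next construct a part of the data, called the *frame*. Put $p'=4(2h+1)$. We work in $\mathbf R^2\times\mathbf R^{p'}$ and set any remaining coordinates to zero.

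Let $Q$ be the symmetric matrix with diagonal blocks $G_0$ indexed modulo $2h+1$, blocks $G_1$ in the positions $(j,j+1)$, their transposes in $(j+1,j)$, and zeros elsewhere. The integer matrix $20(Q-I)$ has absolute row sums at most 10. In particular, $Q$ has positive row sums.

There is a multiset $S\subset\{-1,1\}^{p'}$ such that
$$S=-S,\qquad|S|\le80p,\qquad\sum_{\sigma\in S}\sigma\sigma^{\mathsf T}=|S|\,Q.\tag{4}$$
Indeed, regard $20(Q-I)$ as a signed multigraph of degree at most 10. Greedy edge coloring splits it into 20 matchings, some possibly empty. For each matching, take $p'$ columns of a Sylvester–Hadamard matrix of a fixed order in $[p',2p')$. For each edge $\{j,j'\}$ of the matching, replace column $j'$ by column $j$ times the sign of the edge. The rows of these 20 matrices and their negatives satisfy (4).

Center $c$ is placed at the origin. The other centers have the form $(a_i,y_i)$, where the planar positions $a_i$ are
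$$a_g^\pm=(3g\pm1,\ 3g\mp1),\qquad1\le g\le\lfloor(c-1)/2\rfloor,$$
together with $(-1,-1)$ if $c$ is even. Denote this system of centers by $v(y)$, where $y=(y_1,\dots,y_{c-1})$.

The *sites* are $c$ copies of each $a_i$, and one copy of each of the *links* $(3g+3,3g)$ and $(3g,3g+3)$ for $1\le g<C$. The frame consists of the points $(\xi,\zeta\sigma)$, where $\xi$ is a site and $\sigma\in S$. It has at most $80c^2p$ points.

Call $u_{ik}^m$ the *weight* of point $k$ for center $i$. Consider the centers $v(0)$ and $i<c$, and let $\zeta\to0$. The weights for center $i$ tend to 1 at the sites $a_i$, and to 0 at the sites $a_l$ with $l\ne i$. There are fewer than $c$ links. We may therefore fix $\zeta>0$ so that, for each $i<c$,
$$\text{the sites }a_i\text{ carry more than half of the weight of the frame for center }i.\tag{5}$$

For small $y$, the distance from $(\xi,\zeta\sigma)$ to center $i<c$ is $d_i-\sigma\cdot y_i$, where $d_i=\|\xi-a_i\|+p'\zeta$. Its distance to center $c$ is $d_c=\|\xi\|+p'\zeta$. The weights $w_i(d)=(H(d)/d_i)^{1+q}$ satisfy $\partial H/\partial d_i=w_i$. Taylor expansion and (4) thus give
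$$\sum_{\text{frame}}\sigma_j\cdot(\text{weight for center }i\text{ at }v(y))=(Ay)_{ij}+\mathcal O(\|y\|^2),\qquad A=L\otimes Q,\tag{6}$$
where
$$L_{il}=(1+q)|S|\sum_\xi\Big(\mathbf 1_{i=l}\frac{w_i}{d_i}-\frac{w_iw_l}H\Big),\qquad i,l<c,$$
and each summand is evaluated at the vector $d$ of the site $\xi$.

**Lemma 5.** *The matrix $L$ is positive definite. For $N\ge200$, the matrix $A$ has an orbit of length at least $N^{Ch}$ in which each coordinate takes at most $7N$ values.*

The first assertion follows from the Cauchy–Schwarz inequality. Since $\sum_{i<c}w_id_i<H$, every $t\ne0$ satisfies $(\sum_{i<c}w_it_i)^2<H\sum_{i<c}w_it_i^2/d_i$.

For the second, suppose that $c\ge3$. Let $n_g\in\mathbf R^{c-1}$ have entries $\pm1$ at the centers $a_g^\pm$ and zeros elsewhere. Exchanging the two planar coordinates preserves the sites, exchanges the centers of each pair, and fixes the other centers. Hence $L$ preserves the span of the $n_g$. Writing $[t]$ for $t$ clipped to $[-1,1]$, we have
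$$\|\xi-a_g^-\|-\|\xi-a_g^+\|=2[\xi_1-3g]-2[\xi_2-3g].$$
Among the sites, this is nonzero only at $a_g^\pm$ and at the links of indices $g-1$ and $g$. At a link of index $g$, it has the same sign for the pairs $g$ and $g+1$. For $g\ne g'$,
$$n_g^{\mathsf T}Ln_{g'}=-(1+q)|S|\sum_\xi\frac{(w_g^+-w_g^-)(w_{g'}^+-w_{g'}^-)}H .$$
This is negative if $|g-g'|=1$, and zero otherwise. In the basis $(-1)^gn_g$, the restriction of $L$ is therefore a positive definite tridiagonal $C\times C$ matrix $\tilde L$ with positive entries next to the diagonal. For $c=2$, put $\tilde L=L$.

For $t=1,\dots,Ch$, select the four coordinates of $\tilde L\otimes Q$ that belong to the index $\lceil t/h\rceil$ of $\tilde L$ and the block $t\bmod(2h+1)$ of $Q$. If two selections $t<t'$ are coupled, then $t'-t\le2h-1$ and $t'-t\equiv0,\pm1\pmod{2h+1}$. This forces $t'=t+1$.

Divide the rows and columns of index $g$ by $\tilde L_{gg}^{1/2}$. The selected principal submatrix becomes a chain, whose coefficients $\lambda_t$ are either 1 or
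$$\tilde L_{g,g+1}\big/(\tilde L_{gg}\tilde L_{g+1,g+1})^{1/2}\in(0,1).$$
Apply Lemma 4, undo the scaling, and set the unselected coordinates to zero. This gives an orbit $\tilde y^t$ of $\tilde L\otimes Q$. For $c\ge3$, the vectors $\sum_g(-1)^gn_g\otimes\tilde y^t_g$ form an orbit of $A$, since $-f(-\,\cdot)$ is nondecreasing whenever $f$ is. ∎

All centers choose their $j$-th coordinates from the same data values, so their update functions must be made compatible. Put $\pi_i=\|a_i\|^{-1-q}$.

**Lemma 6.** *The orbit of Lemma 5 has a translate $y^0,\dots,y^K$ such that, for all $i,l<c$, all $j$, and all $s,t<K$,*
$$y_{ij}^{s+1}<y_{lj}^{t+1}\quad\Longrightarrow\quad(Ay^s)_{ij}/\pi_i<(Ay^t)_{lj}/\pi_l .$$

For $i=l$ this holds for every translate. To treat $i\ne l$, associate with each ordering of $1,\dots,c-1$ the vector
$$\beta_i=\sum_{l\text{ before }i}\pi_l-\sum_{l\text{ after }i}\pi_l .$$
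Its entries increase strictly along the ordering. Choose the ordering that maximizes $\beta^{\mathsf T}L\beta$.

If $i$ immediately precedes $l$, exchanging them adds a vector $z$ with $z_i=2\pi_l$, $z_l=-2\pi_i$, and zeros elsewhere. Maximality gives $2z^{\mathsf T}L\beta\le-z^{\mathsf T}Lz<0$, that is, $(L\beta)_i/\pi_i<(L\beta)_l/\pi_l$. Since $Q$ has positive row sums, translation by a sufficiently large positive multiple of $\beta\otimes(1,\dots,1)$ proves the lemma. ∎

**(Proof of Theorem 2)** The hypotheses give $N\ge200$, $C\ge c/4$, and $h\ge p/21$. Take the sequence of Lemma 6, and fix $M$ greater than all $|y^t_{ij}|$.

For each $j$, let $z_1<\dots<z_k$ be the values of $y^t_{ij}$ over all $i<c$ and $t\ge1$. Then $k\le7Nc$. By Lemma 6, there are numbers $\theta_0<\dots<\theta_k$, with $\theta_0=-\theta_k$, such that
$$y^{t+1}_{ij}=z_g\quad\Longrightarrow\quad\theta_{g-1}<(Ay^t)_{ij}/\pi_i<\theta_g.\tag{7}$$

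Let $\eta>0$ be small. For each $j$ and each $g=1,\dots,k$, add two data points, called *markers*. Both have planar part
$$\Big(\big(\eta(\theta_g-\theta_{g-1})/4\big)^{1/(1+q)},\ 0\Big).$$
In $\mathbf R^{p'}$, both have $j$-th coordinate $\eta z_g$. All other coordinates in $\mathbf R^{p'}$ are $\eta M$ for one marker and $-\eta M$ for the other.

The frame and the markers together have at most $80c^2p+14Ncp<n/2$ points. Put all remaining points at the origin.

Suppose that the current grades are those determined by $v(\eta y^t)$, where $t<K$. We claim that, for small $\eta$, step (b) has the unique solution $v(\eta y^{t+1})$.

The points at the origin have weight 1 for center $c$, and weight 0 for the other centers. They are a majority, so center $c$ stays at the origin.

As $\eta\to0$, we have $\eta=o(\eta^{1/(1+q)})$. Thus $H$ at a marker is asymptotic to its first coordinate, while its distance to center $i<c$ tends to $\|a_i\|$. Its weight for that center is therefore
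$$\eta\pi_i(\theta_g-\theta_{g-1})/4+o(\eta).\tag{8}$$
By (5) and continuity, the planar part of center $i$ stays at $a_i$.

Now let $y^{t+1}_{ij}=z_g$, and consider the function minimized in (b) for coordinate $j$ of $y_i$. Its slope immediately to the right of $\eta z_g$ has three parts.

- The frame contributes $-\eta(Ay^t)_{ij}+o(\eta)$, by (6).
- The markers of coordinate $j$ contribute $\eta\pi_i\theta_g+o(\eta)$, by (8) and $\theta_0=-\theta_k$.
- The other markers cancel in pairs, up to $o(\eta)$.

The slope immediately to the left is the same with $\theta_{g-1}$ in place of $\theta_g$. By (7), the left slope is negative and the right slope is positive for small $\eta$. Hence $\eta z_g$ is the unique minimizer, and the claim is proved.

There are finitely many $t,i,j$, so one $\eta$ serves for all of them. Let $U^{(0)}$ be the grades determined by $v(\eta y^0)$. Disregarding (d), we obtain $v^{(s)}=v(\eta y^{s+1})$ for $s<K$. No two centers coincide, so the optimal grades are also unique.

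For $s\le K-2$, the matrices $U^{(s)}$ and $U^{(s+1)}$ have different unique optimal centers, and are therefore different. If $\epsilon$ is smaller than all these differences, then $T\ge K\ge N^{Ch}$. ∎

## 5 Conclusions

For fixed $m$, the ℓ₁ fuzzy c-means algorithm has been shown to stop within polynomially many iterations in each of the following cases:

(i) the spread and $1/\epsilon$ are polynomially bounded;

(ii) the data are polynomially bounded integers, even if the iteration continues until the grades no longer change;

(iii) there are two clusters and $1/\epsilon$ is polynomially bounded.

Without such restrictions, for $p\ge14$ and $n\ge(60pc)^2$, the worst case over data, initial grades, and tolerances lies between $n^{pc/168}$ and $n^{pc}+1$. Miyamoto and Agusta (1995) suggested that other ways of selecting centers and grades might improve their theorem. Since all minimizers in Theorem 2 are unique, no rule for resolving ties can reduce the order $pc$ of the exponent.

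The exponents in Theorem 1 and the constant in Theorem 2 have not been optimized. The examples use both a large spread and a small tolerance. It remains open whether the spread can be removed from Theorem 1(i) when $c\ge3$.
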